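# On the completeness of the unbiased estimator of risk approach to covariance estimation

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The standard way to prove that an estimator of a normal covariance matrix improves on the maximum likelihood estimator (MLE), or is minimax, under Stein's loss is to bound its unbiased estimator of risk pointwise. Such a bound is sufficient but not necessary, and we measure how much risk it costs. Let $p\ge2$ be the dimension and $n\ge p$ the sample size. We show that every estimator that is at least as good as the MLE, or is minimax, is nearly matched by a smooth estimator satisfying the corresponding pointwise bound. Uniformly over all covariance matrices, the excess risk relative to the risk of the MLE is at most $C\ln p/\min(p,\sqrt n)$ if $n\ge 2p$, and at most $Cp^{-1/11}$ otherwise. The proof is by duality and is not constructive. Conversely, for every $p$ ($p\ge3$ in the minimax case) and all sufficiently large $n$, there are estimators for which a relative excess of $c/p$ is unavoidable. Hence, as $n\to\infty$, the pointwise approach to dominating the MLE loses nothing to first order if and only if $p\to\infty$.

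**Keywords:** Covariance estimation; Unbiased estimator of risk; Minimaxity; Stein's loss

## 1. Introduction

Covariance matrices enter most procedures of multivariate statistics, and the MLE estimates them poorly unless the sample size $n$ is much larger than the dimension $p$. An alternative is particularly convincing when it is guaranteed never to be worse than the MLE, whatever the population covariance matrix.

The main tool for obtaining such guarantees is due to Stein (1986) and Haff (1979). An integration by parts turns the risk of an estimator $\delta$ into the mean of a statistic $F_\delta$, the unbiased estimator of risk. If $F_\delta\le\kappa$ for all samples, then the risk is at most $\kappa$ for all parameters. We then say that $\delta$ is *certified* at level $\kappa$. Classical examples are the estimators of Haff (1980), Dey and Srinivasan (1985) and Perron (1992). By contrast, the support for Stein's isotonized estimator came from simulations (Lin and Perlman, 1985), and the optimality of the estimator of Ledoit and Wolf (2018) is asymptotic.

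Rajaratnam and Vincenzi (2016) constructed certified modifications of Stein's estimator for $p=2$. They found that much of the risk reduction near the identity disappears, and concluded that this sacrifice is unavoidable within the approach. There are two possible causes of such a sacrifice. It may be the price of dominating the MLE, or it may be the price of proving dominance pointwise. This leads to a question about the method itself: how much better can an estimator that dominates the MLE be than every certified estimator?

The closest earlier work concerns a normal mean and is mainly qualitative. Brown (1971, 1988) related admissibility to differential inequalities. The positive-part James–Stein estimator is the standard example of an inadmissibility that pointwise comparison does not detect (see Shao and Strawderman, 1994). Pointwise constraints also serve as a tractable substitute for risk constraints in the restricted Bayes problem of Hodges and Lehmann (1952); see Bickel (1983), Marazzi (1985) and, for recent work on that problem, Koenker and Gu (2026). In dual terms, the substitution allows the marginal law to be contaminated by an arbitrary measure, as in Huber (1964), rather than by a mixture from the model. We use this duality. We are not aware of an earlier bound on the cost of the substitution that holds for all estimators and all parameter values.

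In this paper, we obtain such a bound for the normal covariance problem under Stein's loss. Let $\kappa$ lie between the minimax risk and the risk of the MLE. Theorem 1 shows that every estimator with maximum risk at most $\kappa$ can be replaced by one that is certified at the same level. The additional risk, as a fraction of the risk of the MLE, is $O(\ln p/\min(p,\sqrt n))$ for $n\ge2p$ and $O(p^{-1/11})$ for $p\le n<2p$. No smoothness or invariance is required of the estimator, and no condition is placed on the population covariance matrix. Theorem 2 gives a lower bound of order $1/p$ for all sufficiently large $n$ (at the level of the MLE if $p=2$). For large $n$, the worst-case cost of the method is thus determined up to a factor $\ln p$.

The paper is organized as follows. Section 2 recalls the unbiased estimator of risk for general estimators. Section 3 proves the upper bound, and Section 4 constructs estimators that no certified estimator can match. Section 5 concludes. Moment bounds and the proofs of two propositions are given in the appendices.

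## 2. Stein's unbiased estimator of risk

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors with $n\ge p\ge2$, and let $S=\sum_iX_iX_i^t$. On the cone $\mathbb P_+$ of positive definite matrices, $S$ has density
$$f_\Sigma(S)\propto(\det S)^{(n-p-1)/2}e^{-\operatorname{tr}(\Sigma^{-1}S)/2}.$$
An estimator is a measurable map $\delta:\mathbb P_+\to\mathbb P_+$. With $D(A)=\operatorname{tr}A-\ln\det A-p$, Stein's loss and the risk are
$$L(\delta,\Sigma)=D(\Sigma^{-1}\delta),\qquad R(\delta,\Sigma)=\mathbb E\,L(\delta(S),\Sigma).$$

Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}AB$, and $\|\cdot\|$, $\nabla$ and $\operatorname{div}$ refer to this Euclidean structure. The letters $c,C$ denote positive absolute constants. We write $S=TT^t$, with $T$ lower triangular with positive diagonal, and $W=T^t\Sigma^{-1}T$. The eigenvalues of $W$ are those of a $W_p(I,n)$ matrix.

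The length of a gradient in the invariant metric $\operatorname{tr}(S^{-1}dS)^2$ is $\|\nabla f\|_S=\|T^t(\nabla f)T\|$. The function
$$h(S)=\ln(\operatorname{tr}S+\operatorname{tr}S^{-1})$$
exceeds 1, has compact sublevel sets, and satisfies $\|\nabla h\|_S\le1$.

For a locally Lipschitz field $V$ of symmetric matrices, put
$$\mathcal DV=(n-p-1)\operatorname{tr}(S^{-1}V)+2\operatorname{div}V,\qquad \mathcal A_\Sigma V=\mathcal DV-\operatorname{tr}(\Sigma^{-1}V).$$
For a positive $C^1$ function $M$,
$$2\operatorname{div}(MV)=M\big(\mathcal DV-\langle\Theta_M,V\rangle\big),\qquad \Theta_M=(n-p-1)S^{-1}-2\nabla\ln M.\tag{1}$$
If $M=f_\Sigma$, then $\Theta_M=\Sigma^{-1}$. If $M$ is the marginal density under a prior, then $\Theta_M=\mathbb E[\Sigma^{-1}\mid S]$. Integrating (1) against cut-off functions of $h/k$ and letting $k\to\infty$ gives the Stein–Haff identity:
$$\mathbb E\,\mathcal A_\Sigma V=0\quad\text{whenever}\quad \mathbb E\|T^{-1}VT^{-t}\|+\mathbb E|\mathcal A_\Sigma V|<\infty.\tag{2}$$

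The unbiased estimator of risk is
$$F_\delta=\mathcal D\delta-\ln\det(S^{-1}\delta)-p-\mathbb E\ln\det W.$$
It is convex in $\delta$, and for orthogonally invariant estimators it reduces to Stein's formula in the sample eigenvalues. Moreover,
$$F_\delta-L(\delta,\Sigma)=\mathcal A_\Sigma\delta+\ln\det W-\mathbb E\ln\det W.\tag{3}$$

**Definition.** An estimator $\delta$ is *certified at level* $\kappa$ if it is locally Lipschitz, $F_\delta\le\kappa$ almost everywhere, and $\mathcal A_\Sigma\delta$ is integrable with mean zero for every $\Sigma$.

By (3), such an estimator satisfies $R(\delta,\Sigma)=\mathbb EF_\delta\le\kappa$.

### 2.1. The MLE and the James–Stein estimator

Let $n_j=n+p+1-2j$ and $N=\operatorname{diag}(n_1,\dots,n_p)$. The estimator $\delta_0=TN^{-1}T^t$ is minimax (James and Stein, 1961). We denote its constant risk by $K_0$ and that of the MLE $S/n$ by $K$. Then
$$K-K_0=-\sum_j\ln(n_j/n)\ge n^{-2},$$
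and $K-K_0=O(n^{-2})$ for fixed $p$.

Identify $\mathbb P_+$ with the triangular group through $S=TT^t$. The right Haar measure is then $m_*(S)\,dS$ with $m_*=\prod_jT_{jj}^{-2(p-j+1)}$. The derivative of $\ln T_{jj}^2$ in the direction $THT^t$ is $H_{jj}$, so that $\Theta_{m_*}=\delta_0^{-1}$. The fields $Te_je_j^tT^t$ generate right translations, which preserve $m_*\,dS$. Hence (1) gives, with $t_j=\ln(T_{jj}^2/n)$,
$$\mathcal D\big(T\operatorname{diag}(\psi_j(t))T^t\big)=\sum_j\big(n_j\psi_j+2\,\partial\psi_j/\partial t_j\big).\tag{4}$$
In particular, $F_{S/n}=K$ and $F_{\delta_0}=K_0$.

To compare an estimator $\delta$ with $\delta_0$, put
$$\Psi=N^{1/2}T^{-1}\delta T^{-t}N^{1/2},\qquad U=N^{-1/2}WN^{-1/2}-I,\qquad \ell_0=L(\delta_0,\Sigma)=D(I+U).$$
Then
$$L(\delta,\Sigma)-\ell_0=D(\Psi)+\langle U,\Psi-I\rangle.\tag{5}$$
If $\delta-\delta_0$ is Lipschitz with compact support, (1) gives the analogous identity
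$$\int(F_\delta-K_0)M=\int M\big[D(\Psi)+\langle U_M,\Psi-I\rangle\big],\tag{6}$$
where
$$U_M=N^{-1/2}T^t\Theta_MTN^{-1/2}-I=-2N^{-1/2}T^t\big(\nabla\ln(M/m_*)\big)TN^{-1/2}.$$
Since $n_j\le2n$, we have $\|U_M\|\ge\|\nabla\ln(M/m_*)\|_S/n$.

The following bounds are proved in Appendix A:
$$\frac{p^2}{2n}\le K\le\frac{Cp^2}{n},\qquad \|\ell_0\|_{L^4}+\|D(W/n)\|_{L^4}\le CK,\qquad \mathbb EU=0,\qquad \mathbb E\|U\|^2\le\frac{2p^2}n.\tag{7}$$

### 2.2. A strict improvement

For $p\ge3$ we use logarithmic shrinkage of the type introduced by Berger (1980) and Dey and Srinivasan (1985). Let
$$s_0=\frac1{4n(1+n|t|^2)},\qquad u_j=-n_jt_js_0,\qquad \delta_+=T\operatorname{diag}\Big(\frac{1+u_j}{n_j}\Big)T^t.$$
Here $|u_j|\le1/2$ and $\sum_ju_j^2\le s_0$. By (4),
$$F_{\delta_+}-K_0\le\sum_j\Big(u_j^2+\frac2{n_j}\frac{\partial u_j}{\partial t_j}\Big)\le s_0-2(p-2)s_0\le-s_0.\tag{8}$$
By (2), $\delta_+$ is certified at level $K_0$.

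## 3. Completeness of the unbiased estimator of risk approach

Define
$$\varepsilon_{p,n}=\begin{cases}\ln p/\min(p,\sqrt n),& n\ge2p,\\ p^{-1/11},& p\le n<2p.\end{cases}$$

**Theorem 1.** *Let $n\ge p\ge2$ and $K_0\le\kappa\le K$. Let $\delta$ be any estimator with $R(\delta,\Sigma)\le\kappa$ for all $\Sigma$. There is a $C^\infty$ estimator $\delta'$, certified at level $\kappa$, such that*
$$R(\delta',\Sigma)\le R(\delta,\Sigma)+C\varepsilon_{p,n}K\qquad\text{for all }\Sigma\in\mathbb P_+.\tag{9}$$
*If $\delta$ is orthogonally invariant, then $\delta'$ can be taken orthogonally invariant.*

The proof rests on two propositions. The first is an inequality of Hardy type. It says that a slowly varying density cannot put much mass where $\delta$ differs appreciably from $\delta_0$. Let
$$\Gamma=\{S:\|\Psi-I\|^2>1/n\},\qquad \Lambda(x)=\min(x^2,x).$$

**Proposition 1.** *Under the assumptions of Theorem 1, every compactly supported $C^1$ function $M\ge0$ on $\mathbb P_+$ satisfies*
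$$\int_\Gamma M\le Cn\left[(\kappa-K_0)\int M+p^6\int M\,\Lambda\Big(\frac{\|\nabla\ln(M/m_*)\|_S}{n}\Big)\right].$$

**Proof.** See Appendix B. $\square$

The second says that the correction to $\delta_0$ made by a nearly Bayes estimator is almost divergence-free with respect to the marginal law.

**Proposition 2.** *Let $\pi$ be a compactly supported prior with marginal density $m$. There is a smooth estimator $\delta_\pi=\delta_0+\gamma$ whose Bayes risk exceeds the minimum by at most $C\varepsilon_{p,n}K$, and for which*
$$\int|\operatorname{div}(m\gamma)|\le C\varepsilon_{p,n}K/\ln p.$$
*Moreover, $\|T^{-1}\gamma T^{-t}\|$ is bounded by a constant depending only on $p$ and $n$.*

**Proof.** See Appendix C. $\square$

**Proof of Theorem 1.** For $p=2$, the estimator $\delta_0$ satisfies (9) if $C$ is large enough, and only the averaging at the end of the proof is needed. Let $p\ge3$. Put $s=s_0/p$ and $\sigma=\kappa-K_0+s$, so that $0<\sigma\le2K$.

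*Step 1: localization.* Let $g=\ln h$. For an interval $[a,b]$ and $\rho>0$, define the compact sets
$$\Xi=\{a\le g\le b\},\qquad \Omega=\{a-3\rho\le g\le b+3\rho\}.$$
Let $\zeta$ be a smooth function of $g$ with values in $[0,1]$ and slope at most $2/\rho$, equal to 1 on $[a-\rho,b+\rho]$ and to 0 outside $[a-2\rho,b+2\rho]$. We have
$$\|\nabla\zeta\|_S\le\frac2{\rho h},\qquad |t_j|\le h+\ln n,\qquad |g(S)-g(\Sigma)|\le\|\ln W\|_{\rm op}.$$
We can therefore fix $\rho$, depending only on $p$ and $n$, so that
$$\|\nabla\zeta\|_S^2\le s,\qquad \mathbb P_\Sigma(\zeta<1)\le p^{-2}\ \ (\Sigma\in\Xi),\qquad|\langle\gamma,\nabla\zeta\rangle|\le K/p\tag{10}$$
for every field $\gamma$ of Proposition 2.

Let $\mathcal C$ be the convex set of smooth fields $V$, supported in the interior of $\Omega$, for which $\delta_0+V$ is positive definite. Put $e=C_1\varepsilon_{p,n}K$. We claim that, for a large enough absolute constant $C_1$, some $V\in\mathcal C$ satisfies
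$$F_{\delta_0+V}<\kappa+s\ \text{ on }\Omega,\qquad R(\delta_0+V,\cdot)<R(\delta,\cdot)+e\ \text{ on }\Xi.\tag{11}$$

*Step 2: duality.* Suppose that the claim is false. A finite risk function is continuous, by dominated convergence. Consider the pairs in $C(\Omega)\times C(\Xi)$ that strictly exceed
$$\big(F_{\delta_0+V}-\kappa-s,\ R(\delta_0+V,\cdot)-R(\delta,\cdot)-e\big)$$
for some $V\in\mathcal C$. They form an open, convex, upward closed set that does not contain 0. By the Hahn–Banach theorem, this set is separated from 0 by a pair of nonnegative finite measures $(\mu,\pi)\neq0$. The choice $V=0$ shows that $\pi\ne0$, and we normalize $\pi$ to be a probability measure.

Let $m$ be the marginal density under $\pi$, and let
$$G=\int(K_0-R(\delta,\Sigma))\,d\pi\le K_0.$$
The separation inequality reads
$$\int(K_0-F_{\delta_0+V})\,(m\,dS+d\mu)+\int\sigma\,d\mu\le G-e\qquad(V\in\mathcal C).\tag{12}$$

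We next smooth $\mu$. Let $\mu_\eta$ be its convolution with an even mollifier of radius $\eta$, and let $M=m+\mu_\eta$. Suppose that the fields $V_\eta\in\mathcal C$ are supported in $\operatorname{supp}\zeta$ and uniformly bounded, and that $\delta_0+V_\eta$ is uniformly positive definite on $\Omega$. Then, as $\eta\to0$,
$$\int(K_0-F_{\delta_0+V_\eta})M+\int\sigma\mu_\eta\le G-e+o(1).\tag{13}$$

To see this, apply (12) to the mollification $\widetilde V$ of $V_\eta$. The divergence commutes with mollification. The other terms of $F$ are convex in $V$ and uniformly continuous in $S$. Thus $F_{\delta_0+\widetilde V}$ is at most the mollification of $F_{\delta_0+V_\eta}$ plus a uniform $o(1)$. Now move the mollifier onto $m\,dS+d\mu$. The mollification of $m$ tends to $m$ in $C^1(\Omega)$, so after an integration by parts it may be replaced by $m$. This proves (13).

*Step 3: the mass of $M$ on $\Gamma$.* Taking $V_\eta=0$ in (13) gives $\int\sigma M\le CK$ for small $\eta$. Next take the field for which the normalized matrix in (6) is
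$$I-\frac{\zeta^2U_M}{2\sqrt{1+\|U_M\|^2}}.$$
We have $D(A)\le\|A-I\|^2$ for symmetric $A$ with $\|A-I\|\le1/2$. Hence (6) and (13) give
$$\frac16\int\zeta^2M\,\Lambda(\|U_M\|)\le K_0+o(1).$$
Apply Proposition 1 to $\zeta^2M$, using $\Lambda(x+y)\le2\Lambda(x)+2y^2$ and (10). For small $\eta$ we obtain
$$\int_\Gamma\zeta^2M\le Cnp^6\Big(K+\int\sigma M\Big)\le Cp^8.$$
Put $r=\ln(M/m)\ge0$ and $q=10\ln p+C$. Under the marginal law $m$, Markov's inequality yields
$$\mathbb P(S\in\Gamma,\ \zeta=1,\ r>q)\le p^{-2}.\tag{14}$$

*Step 4: a field that recovers the gain of $\delta$.* Let $k$ be smooth with values in $[0,1]$, equal to 1 on $[0,q]$ and to 0 on $[q+1,\infty)$. Take $V_\eta=\chi\gamma$, where $\gamma$ is given by Proposition 2 and
$$\chi=\zeta e^{-r}k(r)\in[0,1].$$
By concavity of $\ln\det$,
$$F_{\delta_0+\chi\gamma}-K_0\le\mathcal D(\chi\gamma)-\chi\ln\det(\delta_0^{-1}\delta_\pi).$$
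Let
$$\Delta=\ln\det(\delta_0^{-1}\delta_\pi)-\langle\Theta_m,\gamma\rangle=\mathbb E[\ell_0-L(\delta_\pi,\Sigma)\mid S]$$
be the posterior gain of $\delta_\pi$. Since $\Theta_M=\Theta_m-2\nabla r$ and $M\chi=m\zeta k(r)$, identity (1) gives
$$\int(K_0-F_{\delta_0+\chi\gamma})M\ge\int m\zeta k(r)\big[\Delta+2\langle\gamma,\nabla r\rangle\big].$$
Now $k(r)\nabla r$ is the gradient of $\int_0^rk$, a function with values in $[0,q+1]$. After an integration by parts, Proposition 2 and (10) bound the second term in absolute value by
$$2(q+1)\int|\operatorname{div}(\zeta m\gamma)|\le C\varepsilon_{p,n}K.$$

Let $\Delta_*$ be the posterior gain of the exact Bayes estimator. Then $0\le\Delta_*\le\mathbb E[\ell_0\mid S]$, $\Delta\le\Delta_*$ and $\mathbb E(\Delta_*-\Delta)\le C\varepsilon_{p,n}K$. Thus (13) implies
$$\mathbb E[\zeta k(r)\Delta_*]\le G-e+C\varepsilon_{p,n}K+o(1).\tag{15}$$

On the other hand, the posterior gain of $\delta$ is at most $\Delta_*$ everywhere. Outside $\Gamma$, it is at most $n^{-1/2}\mathbb E[\|U\|\mid S]$ by (5). Using (7), (10), (14) and the Cauchy–Schwarz inequality, we find
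$$G\le\mathbb E[\Delta_*\mathbf 1_\Gamma]+\frac{CK}p\le\mathbb E[\zeta k(r)\Delta_*]+\frac{CK}p.$$
For large $C_1$ this contradicts (15), and the claim is proved.

*Step 5: gluing.* Fix $i\in\{0,\dots,p-1\}$. For $j\in\mathbb Z$, let $V_j$ satisfy (11) for the interval
$$[\,7\rho(i+jp),\ 7\rho(i+jp+p-1)\,],$$
with $V_j=0$ if $\Xi$ is empty. The corresponding sets $\Omega_j$ are disjoint and locally finite. Hence $\delta^{(i)}=\delta_0+\sum_jV_j$ is smooth and $F_{\delta^{(i)}}\le\kappa+s$.

Each $\mathcal A_\Sigma V_j$ has mean zero, and by (3) it is at most $(\sigma+\ell_0)\mathbf 1_{\Omega_j}$. Their sum therefore converges in $L^1$, so that $R(\delta^{(i)},\Sigma)=\mathbb EF_{\delta^{(i)}}\le2K$. If $g(\Sigma)$ lies in the $j$th interval, then (10) and (11) give
$$R(\delta^{(i)},\Sigma)\le R(\delta_0+V_j,\Sigma)+2K\,\mathbb P_\Sigma(S\notin\Omega_j)\le R(\delta,\Sigma)+e+2K/p^2.$$
For each $\Sigma$, this bound holds for all but at most one value of $i$. Consequently,
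$$\delta'=\Big(1-\frac1p\Big)\frac1p\sum_i\delta^{(i)}+\frac1p\,\delta_+$$
satisfies (9). By convexity and (8), $F_{\delta'}\le\kappa$. By linearity, $\mathcal A_\Sigma\delta'$ has mean zero.

Finally, if $\delta$ is orthogonally invariant, replace $\delta'$ by the average of $O^t\delta'(OSO^t)O$ over the orthogonal group. Convexity preserves both inequalities. By (3), $\mathbb E|\mathcal A_\Sigma\delta'|$ is bounded in $\Sigma$, so Fubini's theorem preserves the mean-zero condition. $\square$

Stein's isotonized estimator need not satisfy the hypothesis of Theorem 1. At the level of the MLE, however, that hypothesis can be traded for a larger logarithm.

**Corollary 1.** *For $\kappa=K$, the conclusion of Theorem 1 holds for every estimator with finite risk, provided that $\ln p$ is replaced by $\ln n$ in $\varepsilon_{p,n}$.*

**Proof.** The bound $R(\delta,\cdot)\le\kappa$ was used only in Step 3. Since $\sigma\ge n^{-2}$, the inequality $\int\sigma M\le CK$ already gives $\int M\le Cn^3$. Hence (14) holds with $q=5\ln n+C$, and the rest of the proof is unchanged. $\square$

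## 4. A class of estimators that no certified estimator can match

We now show that an excess risk of order $K/p$ can be unavoidable. We work first in the limiting normal experiment, of dimension $d=p(p+1)/2\ge3$. Let $\varphi$ be the standard normal density on $\mathbb R^d$, and write
$$\mathcal E_\gamma=|\gamma|^2+2\operatorname{div}\gamma,\qquad \mathcal I(M)=\int|\nabla M|^2/M.$$
The quadratic risk of $x+\gamma(x)$ at $\theta$ is $d+\int\mathcal E_\gamma(x)\varphi(x-\theta)\,dx$ (Stein, 1981).

### 4.1. One center

Let $r=|z|$, $r_0^2=d-2$ and $y=r_0^2\ln(r_0/r)$. Define
$$v(z)=\begin{cases}2e^{(r_0^2-r^2)/4}-1,& r\le r_0,\\ e^y=(r_0/r)^{d-2},& r>r_0.\end{cases}$$
This function is $C^{1,1}$, superharmonic, and harmonic for $r>r_0$. Define $Z$ by $Z\varphi=4e^{(r_0^2-r^2)/2}$. Since $1+e^y\ge2e^{y/2}$ and $y\ge(r_0^2-r^2)/2$,
$$(1+v)^2\ge Z\varphi,\quad\text{with equality for }r\le r_0.\tag{16}$$

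Let $0<\beta\le1/2$ and $0\le\alpha\le1/2$. Let $b(y)$ vanish outside $[-6,0]$ and interpolate linearly the values $0,-\beta,-\beta,1,0$ at $y=-6,-5,-2,-1,0$. Put
$$w_\alpha=\frac{2e^y}{e^y+1-\alpha b(y)},\qquad \gamma_\alpha(z)=\begin{cases}-z,& r\le r_0,\\ -r_0^2w_\alpha z/r^2,& r>r_0.\end{cases}$$
Then $\gamma_0=2\nabla\ln(1+v)$. For $r<r_0$ we have $\mathcal E_{\gamma_\alpha}=r^2-2d$, while for $r>r_0$
$$\mathcal E_{\gamma_\alpha}=\frac{r_0^4}{r^2}\big(w_\alpha^2-2w_\alpha+2w_\alpha'\big)=\frac{r_0^4}{r^2}\,\alpha\, w_\alpha^2e^{-y}b'(y).$$
Thus the pointwise condition $\mathcal E_{\gamma_\alpha}\le0$ fails only for $-2<y<-1$. For $-6\le y\le1$, both $|r^2-r_0^2|$ and $|\ln(r/r_0)|$ are bounded by absolute constants.

Let $\mathcal R(\alpha)=\int|z+\gamma_\alpha|^2\varphi$ be the risk at the origin. Then
$$\mathcal R(0)-\mathcal R(\alpha)=\int_{-6\le y\le0}\Big[2r_0^2\Big(1-\frac{r_0^2w_0}{r^2}\Big)(w_\alpha-w_0)-\frac{r_0^4}{r^2}(w_\alpha-w_0)^2\Big]\varphi.$$
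On this range, $w_\alpha-w_0$ equals $\alpha b$ times a factor between $c$ and $C$. Also, $1-r_0^2w_0/r^2$ lies between $\tanh(|y|/2)$ and 1. Since $r^2$ is within a bounded distance of the mode of $\chi_d^2$, the density of $y$ lies between $c/\sqrt d$ and $C/\sqrt d$. Hence
$$\mathcal R(0)-\mathcal R(\alpha)\ge\alpha\sqrt d\,(c-C\beta-C\alpha).\tag{17}$$

For a general $\theta$, let $\Phi(y)$ be the average of $e^{\theta\cdot z}$ over the sphere of radius $r$. It is a power series in $r^2$ with nonnegative coefficients, so it is nonincreasing and log-convex in $y$. Up to a positive factor, $\int\mathcal E_{\gamma_\alpha}\varphi(z-\theta)\,dz$ equals
$$\int\frac{r^2\mathcal E_{\gamma_\alpha}}{r_0^4}\,e^{-y-(r^2-r_0^2)/2}\,\Phi(y)\,dy\ \le\ C\alpha\Phi(-2)-c\Phi(1)-c\alpha\beta\int_{-6}^{-5}\Phi.$$
Log-convexity gives $\Phi(-2)^2\le\Phi(1)\Phi(-5)$, and so
$$\Phi(1)+\tfrac12\alpha\beta\,\Phi(-5)\ge\sqrt{2\alpha\beta}\,\Phi(-2).$$

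Fix first $\beta$ and then $\alpha>0$ as sufficiently small absolute constants. The right side of (17) is then at least $c\sqrt d$, and the last integral is at most $-\frac12c\alpha\beta\int_{-6}^{-5}\Phi$. Let $B_0$ be the ball $\{y\ge-6\}$. Since $\Phi$ is nonincreasing, there is $c_d>0$ such that
$$\int_{B_0}(\mathcal E_{\gamma_\alpha}+c_d)\,\varphi(z-\theta)\,dz\le0\qquad\text{for all }\theta.\tag{18}$$

### 4.2. Many centers

The constant 1 in $1+v$ will now be supplied by distant centers. For $i,j\in\{1,\dots,J\}^d$, consider the matrix with zero diagonal and off-diagonal entries $|i-j|^{2-d}$. Its smallest row sum, and hence its Perron eigenvalue $\lambda_J$, tends to infinity with $J$. Let $(a_j)$ be the positive eigenvector with $Z\sum_ja_j^2=1$, and let $\theta_j=r_0\lambda_J^{1/(d-2)}j$. The spacing of these points tends to infinity, and
$$\sum_{j\ne i}a_jv(\theta_i-\theta_j)=a_i.$$
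Define
$$u=\sum_ja_jv(\cdot-\theta_j),\qquad m=Z\sum_ja_j^2\varphi(\cdot-\theta_j),\qquad \gamma=2\nabla\ln u+\sum_j(\gamma_\alpha-\gamma_0)(\cdot-\theta_j).$$

As $J\to\infty$, the function $u(\theta_i+z)/a_i$ converges to $1+v(z)$ together with its gradient, locally uniformly in $z$ and uniformly in $i$. On $B_0$ its Laplacian is $\nabla^2v$ once $J$ is large. Since $\mathcal E_{2\nabla\ln u}=4\nabla^2u/u$, it follows that $\mathcal E_\gamma(\theta_i+z)=\mathcal E_{\gamma_\alpha}(z)+o(1)$ on $B_0$, and that $\mathcal E_\gamma=0$ outside the balls $\theta_i+B_0$. For large $J$, (18) shows that each ball makes a nonpositive contribution to the risk difference. Therefore
$$\int\mathcal E_\gamma(x)\varphi(x-\theta)\,dx\le0\ \text{ for all }\theta,\qquad -\int\mathcal E_\gamma m\ge d-\mathcal R(\alpha)-o(1).\tag{19}$$
The equality case of (16) similarly gives
$$\mathcal I(u^2)=-4\int u\nabla^2u=-\int\mathcal E_{\gamma_0}\varphi+o(1)=d-\mathcal R(0)+o(1).$$

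Furthermore, $m\le Au^2$ for a constant $A=1+o(1)$. Indeed, for large $J$ at most one center lies within a given large distance of $x$. By (16), its contribution to $m/u^2$ is at most $1+o(1)$. Every other center contributes at most $Z\varphi(x-\theta_j)/v(x-\theta_j)^2$, and the sum of these terms is arbitrarily small if that distance is large.

Let $\mu=\zeta^2(Au^2-m)\ge0$. Here $\zeta$ is a dilation of a smooth compactly supported cut-off, equal to 1 near the origin, for which $\sqrt{1-\zeta^2}$ is also smooth. By subadditivity,
$$\mathcal I(m+\mu)\le A\,\mathcal I(\zeta^2u^2)+\mathcal I((1-\zeta^2)m).$$
Since $u=O(|x|^{2-d})$ and $d\ge3$, the right side tends to $A\,\mathcal I(u^2)$ as the dilation grows. We can therefore fix $J$ and a compactly supported $C^1$ function $\mu\ge0$ such that
$$-\int\mathcal E_\gamma m\ \ge\ \mathcal I(m+\mu)+c\sqrt d.\tag{20}$$

### 4.3. Covariance estimators

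Fix $p$ and let $n\to\infty$. Identify the symmetric matrices with $\mathbb R^d$ and put $x=(S-nI)/\sqrt{2n}$. The density $\varphi_n$ of $x$ under $\Sigma=I$ converges to $\varphi$, together with its gradient, locally uniformly. Under any $\Sigma$, the density of $x$ is proportional to $e^{\xi\cdot x}\varphi_n(x)$, where $\xi=\sqrt{n/2}\,(I-\Sigma^{-1})$. Let $\pi$ give mass $Za_j^2$ to $I+\sqrt{2/n}\,\theta_j$. The marginal density $m_n$ of $x$ then converges to $m$ in the same sense. We shall use the identity
$$F_{\delta_0+V}-K_0=2\operatorname{div}V+2\langle\nabla\ln m_*,V\rangle+D(I+\delta_0^{-1}V),\tag{21}$$
in which $\nabla\ln m_*=O(1/n)$ when $S/n$ is near $I$.

Let $\kappa=K_0$ if $p\ge3$ and $\kappa=K$ if $p=2$. There are an estimator $\delta_2$, certified at level $\kappa$, and a constant $c_2>0$ such that, on any fixed compact set of $x$ and for large $n$,
$$n(\kappa-F_{\delta_2})\ge c_2/(1+|x|^2).\tag{22}$$
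For $p\ge3$, take $\delta_2=\delta_+$ and use (8). For $p=2$, put $z=S/n-I$ and take
$$\delta_2=\delta_0-\frac{a\,\omega(z)z}{1+n\|z\|^2},$$
where $\omega$ is a smooth cut-off equal to 1 near 0. Choose first the support of $\omega$ and then $a>0$ small. Then (21) gives
$$F_{\delta_2}-K_0\le-\frac{a\,\omega}{n(1+n\|z\|^2)}+\frac1{n^2},$$
and (22) follows from $K-K_0\ge n^{-2}$.

Fix $0<\lambda<1$. Let $\chi$ be a smooth compactly supported function with values in $[0,1]$, equal to 1 on the support of $\mathcal E_\gamma$. Since $|\gamma|=O(1/|x|)$, we can let $\chi$ vary so slowly in $\ln|x|$ that
$$\mathcal E_{\chi\gamma}\le\mathcal E_\gamma+\frac{\lambda c_2}{2(1+|x|^2)}.$$
Define
$$\delta_1=\delta_0+\sqrt{2/n}\,(\chi\gamma)(x),\qquad \delta=(1-\lambda)\delta_1+\lambda\delta_2.$$

By (21), $n(F_{\delta_1}-K_0)=\mathcal E_{\chi\gamma}+o(1)$ uniformly on $\operatorname{supp}\chi$, and $F_{\delta_1}=K_0$ elsewhere. By (22), for large $n$ the function $n(F_\delta-\kappa)$ lies below $(1-\lambda)\mathcal E_\gamma$ by a fixed margin on $\operatorname{supp}\chi$, and it is nonpositive elsewhere. The margin absorbs the difference between $\varphi_n$ and $\varphi$, so that
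$$n(F_\delta-\kappa)\,\varphi_n\le(1-\lambda)\,\mathcal E_\gamma\,\varphi\qquad\text{almost everywhere}.$$
Multiply by $e^{\xi\cdot x}$, integrate, and use (19). This proves $R(\delta,\Sigma)\le\kappa$ for *every* $\Sigma$, and also
$$n\int(K-R(\delta,\Sigma))\,d\pi\ge-(1-\lambda)\int\mathcal E_\gamma m-o(1).\tag{23}$$

Now let $\delta'$ be certified at level $K$, with normalized matrix $\Psi'$. Regard $M=m_n+\mu$ as a density in $S$. We apply (5) to the risk and integrate by parts against $\mu$, as in (6). Since $K-F_{\delta'}\ge0$,
$$\begin{aligned}\int(K-R(\delta',\Sigma))\,d\pi&\le(K-K_0)\int M-\int M\big[D(\Psi')+\langle U_M,\Psi'-I\rangle\big]\\&\le(K-K_0)\int M+\int M\,D(I+U_M).\end{aligned}$$
The second inequality holds when $I+U_M$ is positive definite, and this is the case for large $n$. Indeed, on compact sets of $x$,
$$U_M=-\sqrt{2/n}\,\big(\nabla_x\ln(m+\mu)+o(1)\big),$$
and outside the support of $\mu$ we have $U_M=\mathbb E[U\mid S]$.

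In the latter region, $D(I+U_M)\le\mathbb E[\ell_0\mid S]$. By (7), large values of $|x|$ therefore contribute arbitrarily little to $n\int M\,D(I+U_M)$. Thus, uniformly in $\delta'$,
$$n\int(K-R(\delta',\Sigma))\,d\pi\le\mathcal I(m+\mu)+o(1).\tag{24}$$

For small $\lambda$ and large $n$, (20), (23) and (24) give $\int(R(\delta',\Sigma)-R(\delta,\Sigma))\,d\pi\ge c\sqrt d/n$. In view of (7), we have proved the following result.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $p\ge2$ and all $n\ge n_0(p)$, there is an estimator $\delta$ with $R(\delta,\Sigma)\le K$ for all $\Sigma$, which is minimax if $p\ge3$, such that every estimator $\delta'$ certified at level $K$ satisfies*
$$\sup_\Sigma\,[R(\delta',\Sigma)-R(\delta,\Sigma)]\ge cK/p.$$

To combine the two theorems, define the cost of certification as
$$P_{p,n}=\sup_{\delta:\,R(\delta,\cdot)\le K}\ \ \inf_{\delta'\text{ certified at level }K}\ \ \sup_\Sigma\frac{R(\delta',\Sigma)-R(\delta,\Sigma)}K.$$

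**Corollary 2.** *For every $p\ge2$ and all sufficiently large $n$,*
$$\frac cp\le P_{p,n}\le\frac{C\ln p}p.$$
*Along any sequence with $n\ge p\ge2$ and $n\to\infty$, we have $P_{p,n}\to0$ if and only if $p\to\infty$.*

**Proof.** The bounds follow from Theorems 1 and 2. If $p\to\infty$, then $\varepsilon_{p,n}\to0$. Otherwise $p$ is constant along a subsequence, and Theorem 2 applies. $\square$

## 5. Conclusions

The quantity $100P_{p,n}$ is the largest number of percentage points of risk reduction that can be lost by requiring a pointwise proof of dominance over the MLE. In each fixed dimension it stays away from zero as $n\to\infty$, so the unbiased estimator of risk approach does have a cost of its own. That cost tends to zero as the dimension grows, uniformly in $n\ge p$.

The sacrifice observed by Rajaratnam and Vincenzi (2016) for $p=2$ therefore cannot be attributed to the method in high dimension. Any risk reduction compatible with dominance, near the identity or elsewhere, is attained to first order by a certified estimator. The same holds for minimaxity. By Corollary 1, the percentage risk reductions of Stein's isotonized estimator are retained up to $o(1)$ whenever $p/\ln n\to\infty$.

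Several questions remain open. Theorem 1 gives no formula for $\delta'$, and it does not assert scale equivariance or preservation of the eigenvalue order. A factor $\ln p$ separates the two bounds. The lower bound is proved only for $n\ge n_0(p)$ and uses estimators that are not orthogonally invariant. We do not claim that the upper bound is sharp when $p$ is larger than $\sqrt n$.

## Appendix A. Moments of the Wishart distribution

By Bartlett's decomposition (Muirhead, 1982), $W=G^tG$, where $G$ is lower triangular with independent entries, $G_{jj}^2\sim\chi^2_{n-j+1}$, and $G_{ij}\sim N(0,1)$ for $i>j$. Thus the $W_{jj}$ are independent $\chi^2_{n_j}$ variables, $\mathbb EW=N$, and $\operatorname{Var}W_{ij}=n_i$ for $i>j$. Therefore
$$\mathbb E\|U\|^2=\sum_j\frac{2(p-j+1)}{n_j}\le\frac{2p^2}n.$$

Write $D_1(x)=x-1-\ln x$. With $b_j=n$ and $b_j=n_j$ respectively, $D(W/n)$ and $\ell_0$ equal
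$$\sum_{i>j}G_{ij}^2/b_j+\sum_jD_1(G_{jj}^2/b_j).$$
For $x=\chi_k^2/k$ and $k\le b$,
$$D_1(kx/b)=D_1(k/b)+D_1(x)+(k/b-1)(x-1).$$
Here $1/k\le\mathbb ED_1(x)\le2/k$, $\|D_1(x)\|_{L^4}\le C/k$, $\|x-1\|_{L^4}\le C/\sqrt k$, and $(1-k/b)^2\le2D_1(k/b)$. Hence the $L^4$ norm of each summand is at most $C$ times its mean. Summing the means gives the bounds on $K$, because
$$\sum_{i=0}^{p-1}D_1(1-i/n)\le n\int_0^{p/n}D_1(1-x)\,dx\le\frac{p^2}{2n},\qquad\sum_j\frac1{n-j+1}\le\frac{p^2}n.$$
This proves (7).

With probability at least $1-2e^{-x^2/2}$, the singular values of a standard Gaussian $p\times n$ matrix lie within $\sqrt p+x$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). Consequently,
$$\big\|\,\|W-nI\|_{\rm op}\big\|_{L^8}\le C\sqrt{np},\qquad\mathbb P\big(\|W-nI\|_{\rm op}>8\sqrt{np}\big)\le2e^{-p/2}.\tag{A.1}$$

The variable $Q=\|W-nI\|^2-(p+1)\operatorname{tr}W$ has mean zero. As a function of the Gaussian matrix, its squared gradient is $4\operatorname{tr}\big[W(2W-(2n+p+1)I)^2\big]$. The Gaussian Poincaré inequality and (A.1) give
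$$\|Q\|_{L^2}\le Cnp.\tag{A.2}$$

## Appendix B. A Hardy inequality for estimators with bounded risk

The idea of controlling a difference of Bayes risks by a Hellinger form goes back to Brown (1971) and Eaton (1992). Here we need a constant that is polynomial in $p$, uniformly in $n$.

**Proof of Proposition 1.** We first record two inequalities. The scalar bounds $D_1(1+x)\ge\Lambda(|x|)/4$ and $D_1(e^x)\ge\Lambda(|x|)/3$, together with the subadditivity of $\Lambda(\sqrt{\cdot}\,)$, give for $\Psi\in\mathbb P_+$
$$D(\Psi)\ge\Lambda(\|\Psi-I\|)/4,\qquad D(\Psi)\ge\Lambda(\|\ln\Psi\|)/3.\tag{B.1}$$
Next, a $C^1$ function $z\ge0$ on $[0,1]$ satisfies
$$\big(\sqrt{z(1)}-\sqrt{z(0)}\big)^2\le4E,\qquad E=\int_0^1z\,\Lambda(|z'|/z).\tag{B.2}$$
Indeed, let $z^*=\max z$. The claim is trivial if $E\ge z^*$. Otherwise, splitting the interval according to whether $|z'|\le z$ gives $\operatorname{osc}z\le\sqrt{z^*E}+E\le2\sqrt{z^*E}$. The left side of (B.2) is at most $(\operatorname{osc}z)^2/z^*$, which proves the claim.

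Regard $f=M/m_*$ as a function on the triangular group, and let $\nu$ be the right Haar measure $m_*\,dS$. If $\Sigma=\theta\theta^t/n$ with $\theta$ triangular, then $T=\theta A$, where $A=G/\sqrt n$. The quantities $U$ and $\ell_0$ depend only on $A$. Put
$$X=D(\Psi(T))+\langle U,\Psi(T)-I\rangle\ge-\ell_0.$$
Integrate the risk bound against $f(\theta)\,d\nu(\theta)$. By (5) and right invariance,
$$\int\mathbb E_A\big[f(TA^{-1})X\big]\,d\nu(T)\le(\kappa-K_0)\int M.\tag{B.3}$$

Fix $T$, and write
$$z=f(TA^{-1}),\quad z_0=f(T),\quad H=\mathbb E(\sqrt z-\sqrt{z_0})^2,\quad H'=\mathbb E\big[(\sqrt z-\sqrt{z_0})^2\ell_0\big].$$
We claim that
$$\mathbb E[zX]\ge\frac{z_0\mathbf 1_\Gamma}{16n}-C\Big(\frac{p^3H}n+H'\Big).\tag{B.4}$$
Let $c_1$ be a small absolute constant.

*Case I: $H\ge c_1z_0/p$.* Since $z\le2z_0+2(\sqrt z-\sqrt{z_0})^2$, we have $\mathbb E[zX]\ge-2z_0K_0-2H'$. Now (B.4) follows from (7).

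*Case II: $H<c_1z_0/p$.* Let $z_1=\min(z,4z_0)$. Then
$$z-z_1\le4(\sqrt z-\sqrt{z_0})^2,\qquad|z_1-z_0|\le3\sqrt{z_0}\,|\sqrt z-\sqrt{z_0}|.$$
Hence $\mathbb Ez_1\ge z_0/2$. Since $\mathbb EU=0$, we also have $\|\mathbb E[z_1U]\|\le z_0y$, where $y^2=18p^2H/(nz_0)\le1/256$. With $x=\|\Psi(T)-I\|$, (B.1) gives
$$\mathbb E[zX]\ge z_0\Big(\frac{\Lambda(x)}8-xy\Big)-4H'\ge z_0\Big(\frac{\Lambda(x)}{16}-4y^2\Big)-4H'.$$
On $\Gamma$ we have $\Lambda(x)\ge1/n$, and (B.4) follows.

It remains to integrate $H$ and $H'$. Let $\mathcal J$ be the last integral in Proposition 1. For $0\le\tau\le1$, let $A_\tau$ be the Cholesky factor of $(AA^t)^\tau$. The path $\theta A_\tau$ has constant speed $\ell=\|\ln(W/n)\|$ in the invariant metric. Apply (B.2) along this path and use right invariance for each $\tau$. This gives
$$\int\big(\sqrt{f(TA^{-1})}-\sqrt{f(T)}\big)^2d\nu\le4\int f\,\Lambda\big(\ell\|\nabla\ln f\|_S\big)\,d\nu\le4(1+n^2\ell^2)\mathcal J.$$
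By (B.1) and (7), $\|\ell^2\|_{L^2}\le C(K+K^2)\le Cp^3/n$. Therefore
$$\int\Big(\frac{p^3H}n+H'\Big)d\nu\le4\mathcal J\;\mathbb E\Big[\Big(\frac{p^3}n+\ell_0\Big)(1+n^2\ell^2)\Big]\le Cp^6\mathcal J.$$
Together with (B.3) and (B.4), this proves the proposition. $\square$

## Appendix C. The divergence of a nearly Bayes estimator

**Proof of Proposition 2.** Expectations refer to the joint law of $(\Sigma,S)$. Let $B=T^t\Theta_mT=\mathbb E[W\mid S]$, so that the Bayes estimator is $TB^{-1}T^t$. Put
$$\tau=n/100\ \text{ if }n\ge2p,\qquad\tau=np^{-2/11}/2\ \text{ otherwise}.$$
Choose a smooth nonincreasing function $\psi$ on $(0,\infty)$ with $\psi(b)=1/b$ for $b\ge\tau$, $\psi(b)\le\min(1/b,2/\tau)$ and $|\psi'|\le4/\tau^2$. Set $\delta_\pi=T\psi(B)T^t$. The boundedness assertion is immediate.

*The Bayes risk.* The excess posterior loss of $\delta_\pi$ is $D(B\psi(B))\le\operatorname{tr}\ln_+(\tau B^{-1})$. The right side is convex in $B$, so the excess Bayes risk is at most $\mathbb E\operatorname{tr}\ln_+(\tau W^{-1})$.

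Suppose that $n\ge2p$. The last trace is at most $p+D(W/n)$, and it vanishes outside an event of probability $2e^{-cn}$. By (7), its mean is at most $Cpe^{-cn}\le CK/p$.

Suppose that $n<2p$. The mean is at most $\mathbb E\ln\det(I+\tau W_0^{-1})$, where $W_0\sim W_p(I,p)$. We have
$$\mathbb E\det(W_0+\tau I)=p!\sum_k\binom pk\frac{\tau^k}{k!}\le p!\,e^{2\sqrt{p\tau}},\qquad\mathbb E\ln\det W_0\ge\ln p!-\sum_{j\le p}\frac2j.$$
By Jensen's inequality, the excess is at most $2\sqrt{p\tau}+C\ln p\le CKp^{-1/11}$.

*The derivative of the posterior mean.* Let $(H_a)$ be an orthonormal basis of the symmetric matrices, and put
$$B_a=T^t\,d\Theta_m[TH_aT^t]\,T=-\tfrac12\operatorname{Cov}\big(W,\langle W,H_a\rangle\mid S\big),\qquad\mathcal V=\sum_a\|B_a\|^2.$$
We claim that
$$\mathbb E\mathcal V\le Cn^2p^3,\qquad\|\mathcal V\|_{L^2}\le Cn^2p^4.\tag{C.1}$$
The second bound follows from $4\mathcal V\le(\mathbb E[\|W-B\|^2\mid S])^2$ and (A.1).

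For the first, we use the Laplace–Beltrami operator of the invariant metric,
$$\mathcal L\phi=\sum_a\frac{d^2}{ds^2}\,\phi(Te^{sH_a}T^t)\Big|_{s=0}.$$
It is symmetric with respect to $(\det S)^{-(p+1)/2}dS$. With respect to this measure, the density of $S$ is proportional to $(\det S)^{n/2}e^{-\operatorname{tr}(\Sigma^{-1}S)/2}$. Since $\sum_aH_a^2=\frac{p+1}2I$, the operator $\mathcal L$ multiplies this density by $Q/4$.

Take $\phi=\operatorname{tr}\big[((\Theta_m-\Sigma^{-1})S)^2\big]=\|E\|^2$, where $E=B-W$. Green's identity gives
$$\mathbb E\,\mathcal L\phi=\mathbb E[\phi Q]/4.$$
The cut-off argument used for (2) justifies this step: $\pi$ has compact support, so all the normalized quantities involved are bounded by polynomials in $\operatorname{tr}S$. Direct differentiation shows that the $a$th term of $\mathcal L\phi$ is
$$2\|B_a\|^2+\|EH_a+H_aE\|^2$$
plus a linear function of $E$ whose coefficients depend only on $S$. Since $\mathbb E[E\mid S]=0$, (A.1) and (A.2) yield
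$$8\,\mathbb E\mathcal V\le\|\phi\|_{L^2}\|Q\|_{L^2}\le Cnp^2\cdot np.$$
This proves (C.1).

*The divergence.* Write $\psi(b)=1/n-(b-n)/n^2+\omega(b)$. Then $\omega(n)=0$ and $|\omega'(b)|\le C|b-n|/(n\tau^2)$. With $Y=T\omega(B)T^t$,
$$\gamma=(S/n-\delta_0)-n^{-2}(S\Theta_mS-nS)+Y.$$
We have $m\Theta_m=\int f_\Sigma\Sigma^{-1}d\pi$ and, by direct calculation, $\mathcal A_\Sigma(S\Sigma^{-1}S-nS)=-Q$. Hence (1) implies
$$2\int|\operatorname{div}(m\gamma)|\le\mathbb E|\mathcal A_\Sigma(S/n-\delta_0)|+n^{-2}\mathbb E|Q|+\mathbb E|\mathcal A_\Sigma Y|.\tag{C.2}$$
The variable in the first term is $\sum_j(1/n_j-1/n)W_{jj}$. It has mean zero and variance at most $2p^4/n^3$, so this term is at most $CK/\sqrt n$. The second term is at most $CK/p$, by (A.2).

For the third term we use the Wishart form of the second-order Stein identity (compare Stein, 1981; Bellec and Zhang, 2021). Applying (2) to the field $(\mathcal A_\Sigma Y)Y-2\,dY[Y]$ gives
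$$\mathbb E(\mathcal A_\Sigma Y)^2=2(n-p-1)\,\mathbb E\|\omega(B)\|^2+4\,\mathbb E\operatorname{tr}(dY\circ dY),$$
where the last trace is taken on the space of symmetric matrices.

Put $x=\|B-nI\|_{\rm op}$. On the smallest interval containing $n$ and the spectrum of $B$, the function $\omega$ has Lipschitz constant at most $Cx/(n\tau^2)$. The same bound holds for the differential $d\omega(B)$ in the Frobenius norm. In the definition of $Y$, the factor $T$ may be replaced by any square root of $S$. Using $Te^{sH_a/2}$, we obtain
$$T^{-1}dY[TH_aT^t]\,T^{-t}=\tfrac12\big(H_a\omega(B)+\omega(B)H_a\big)+d\omega(B)\big[\tfrac12(H_aB+BH_a)+B_a\big].$$
The trace of $dY\circ dY$ is at most the sum of the squared norms of these matrices. It follows that
$$\mathbb E(\mathcal A_\Sigma Y)^2\le\frac C{n^2\tau^4}\,\mathbb E\Big[x^2\big(npx^2+p^2(n+x)^2+\mathcal V\big)\Big].$$

By Jensen's inequality and (A.1), $\|x\|_{L^4}\le C\sqrt{np}$ and $\|(x-8\sqrt{np})_+\|_{L^4}\le C\sqrt{np}\,e^{-p/16}$. With (C.1), this gives
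$$\mathbb E[x^2\mathcal V]\le Cnp\big(\mathbb E\mathcal V+e^{-p/8}\|\mathcal V\|_{L^2}\big)\le Cn^3p^4.$$
The other two terms contribute at most $Cn^3p^3$. Therefore $\mathbb E(\mathcal A_\Sigma Y)^2\le Cnp^4/\tau^4$, and (C.2) becomes
$$\int|\operatorname{div}(m\gamma)|\le CK\Big(\frac1p+\frac{(n/\tau)^2}{\sqrt n}\Big).$$
The right side is at most $CK/\min(p,\sqrt n)$ if $n\ge2p$, and at most $CKp^{-3/22}$ otherwise. In both cases it is at most $C\varepsilon_{p,n}K/\ln p$. $\square$
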